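# Linear Bandits with a Fixed Unknown Subspace: Minimax Regret on General Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial linear bandits in $\mathbb R^d$ whose loss vectors lie in an unknown subspace of dimension $r$. Jang, Tran and Cesa-Bianchi (2026) treated coordinate subspaces on two action sets. We allow an arbitrary subspace and any compact action set containing a neighborhood of the origin. We give an algorithm with regret $\widetilde O(\sqrt{drT})$, improving on the general rate $\widetilde O(d\sqrt T)$. It does not know $r$, needs no spectral assumption, and tolerates losses that are only close to a subspace. We also prove a matching lower bound on the hypercube for $r\ge5$ and $T\ge dr^3$. In this range, the worst-case minimax regret is therefore the geometric mean of the rates for a known subspace and for no structure, up to logarithms. In particular, the dimension-free regret available on the hypercube for sparse losses is impossible once the basis is unknown.

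## 1 INTRODUCTION

In adversarial linear bandits, a learner repeatedly chooses an action in $\mathbb R^d$ and sees only its inner product with a hidden loss vector. The worst-case minimax regret over $T$ rounds is $\widetilde\Theta(d\sqrt T)$ (Dani et al., 2007; Bubeck et al., 2012). If all losses lie in a known subspace of dimension $r$, projecting onto it gives $\widetilde O(r\sqrt T)$.

Jang et al. (2026) showed that such structure can sometimes be exploited without being known. When the losses are supported on $s$ unknown coordinates, they obtain regret $\widetilde O(s\sqrt T)$ on the hypercube, and $\widetilde O(\sqrt{sT})$ on the Euclidean ball for large $T$. Their algorithms identify coordinates one at a time and are tailored to these two sets.

Sparsity depends on the basis, although the bandit problem does not. If a few latent factors drive the losses and each factor affects many features, the losses have low rank and no sparsity. This leads to our question:

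*How much is an unknown low-dimensional structure worth when neither the basis nor the action set is special?*

**Main contributions.** Complete proofs are in the appendix.

- We obtain regret $\widetilde O(\sqrt{drT})$ on every compact action set containing a neighborhood of the origin (Theorem 2.3). If the losses are at root-mean-square distance $\varepsilon$ from the subspace, the additional regret is $\widetilde O((d\varepsilon T)^{2/3})$. The algorithm knows neither $r$ nor $\varepsilon$.
- We prove a lower bound of $\widetilde\Omega(\sqrt{drT})$ on the hypercube, for $5\le r\le d$ and $T\ge dr^3$ (Theorem 3.1).
- As the main tool, we learn a subspace online from one linear measurement of each adversarial vector. The total squared error is $\widetilde O(r^2)$ times the squared Gaussian width of the loss set (Theorem 2.2).

**Technical challenges.** Sparsity restricts which actions can be optimal, but low rank does not: every vector lies in a one-dimensional subspace. The learner must therefore use the way the losses vary. It measures each loss only once, and the adversary can introduce new directions slowly and at very different magnitudes.

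Covariance bounds that scale with the dimension are too weak for our purpose. We need the error to scale with the squared Gaussian width of the loss set, which for the hypercube is of order $\log d$. The unlearned part of the losses must also be optimized while the subspace is being learned, and this costs the width of the action set. The two widths multiply. A theorem of Pisier supplies coordinates in which their product is $O(d\log d)$.

For the lower bound, the difficulty is that feedback is exact. An action nearly orthogonal to the fluctuations of the losses can be arbitrarily informative, so we must bound the rate at which such actions can be found.

**Notations.** We write $\|\cdot\|$ and $\mathrm{dist}$ for the Euclidean norm and distance, $\mathcal B_p$ for the unit $l_p$-ball, and $K^\circ$ for the polar of $K$. The Gaussian width is $w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle$, where $g\sim N(0,I_d)$. The rank of a sequence is the dimension of its span. We set $L=\lceil\log_2(2dT)\rceil$, and tildes hide powers of $L$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

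**Related Work.** Table 1 lists the closest results. Appendix A discusses them and credits the techniques we use.

| Work | Setting | Loss structure | Regret |
|---|---|---|---|
| Bubeck et al. (2012) | any action set | none | $\widetilde O(d\sqrt T)$ |
| Hazan et al. (2016) | simplex, full information | rank $r$ | $O(r\sqrt T)$ |
| Jang et al. (2026) | $\mathcal B_\infty$ | $s$ fixed coordinates | $\widetilde O(s\sqrt T)$ |
| Theorem 2.3 | any set with $0$ in its interior | rank $r$ | $\widetilde O(\sqrt{drT})$ |
| Theorem 3.1 | $\mathcal B_\infty$, $T\ge dr^3$ | rank $r\ge5$ | $\widetilde\Omega(\sqrt{drT})$ |

Table 1: Adversarial regret bounds. Feedback is bandit unless stated otherwise.

## 2 ADVERSARIAL LINEAR BANDITS WITH A FIXED UNKNOWN SUBSPACE

For a compact action set $\mathcal A\subset\mathbb R^d$, define
$$\|\ell\|_*=\max_{a\in\mathcal A}|\langle a,\ell\rangle|,\qquad \mathcal L=\{\ell:\|\ell\|_*\le1\}.$$
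The adversary fixes $\ell_1,\dots,\ell_T\in\mathcal L$ in advance. In round $t$ the learner plays $A_t\in\mathcal A$ and observes $\langle A_t,\ell_t\rangle$. Its regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\langle A_t,\ell_t\rangle-\min_{a\in\mathcal A}\sum_{t=1}^T\langle a,\ell_t\rangle .$$

Some condition on $\mathcal A$ is necessary. If no action can cancel a coordinate, the adversary can use that coordinate to simulate observation noise. This standard embedding gives the following.

**Proposition 2.1** (Low rank does not help on the vertex set)**.** *Let $\mathcal A=\{-1,1\}^d$, $d\ge2$ and $T\ge d^2$. Every algorithm has regret at least $c\,d\sqrt{T/L}$ on some sequence in $\mathcal L$ of rank at most two.*

For the rest of this section we make one assumption. It requires neither convexity nor symmetry.

**Assumption 1.** The compact set $\mathcal A$ contains a neighborhood of the origin.

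The learner can then measure $\langle v,\ell_t\rangle$ for any $v$, by playing a small multiple of $v$ and rescaling the feedback.

Replacing $(a,\ell)$ by $(Ma,M^{-\top}\ell)$ leaves the game unchanged. We apply Pisier's estimate, (T1) in Appendix B, to $K=\mathrm{conv}(\mathcal A\cup-\mathcal A)$, whose polar is $\mathcal L$, and rescale so that $w(\mathcal L)=1/2$. Every point of a symmetric set has norm at most $\sqrt{\pi/2}$ times the width of the set. We may therefore assume
$$w(\mathcal L)\le1,\qquad \mathcal L\subset\mathcal B_2,\qquad w(\mathcal A)\le CdL,\qquad 1\le R:=\max_{a\in\mathcal A}\|a\|\le CdL. \tag{1}$$

### 2.1 Learning the Subspace from One Measurement per Vector

Algorithm 1 maintains a growing subspace $W_t$ and measures only the residual $x_t=P_t\ell_t$, where $P_t$ projects onto $W_t^\perp$. At the end of each dyadic block of steps, it estimates the residual covariance at every scale and adds the large eigendirections to $W_t$.

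---
**Algorithm 1** Dyadic Subspace Expansion

**Input:** threshold $\lambda$. **Initialize:** $W_1=\{0\}$.

A *label* is a pair $(j,\sigma)$ with $j\in\{0,\dots,L-1\}$ and $\sigma\in\{1,\frac12,\dots,2^{-(L-1)}\}$. At step $t=1,2,\dots$:

1. Draw $g_t\sim N(0,I_d)$ and observe $y_t=\langle P_tg_t,\ell_t\rangle=\langle g_t,x_t\rangle$.
2. Draw a uniform label $(j_t,\sigma_t)$. *Accept* the step with probability $\min\{1,y_t^4/\sigma_t^4\}$.
3. For each label $(j,\sigma)$ such that $2^j$ divides $t$, process the block $I=(t-2^j,t]$:
   - Set $Y=L^2\sigma^2\sum_u(g_ug_u^\top-I_d)$, summing over the accepted $u\in I$ with label $(j,\sigma)$.
   - Set $\mathcal C=(\sigma^{-1}P_t\mathcal L)\cap\mathcal B_2$.
   - Choose $\hat G=\sum_ic_iz_iz_i^\top$, with $c_i\ge0$ and $z_i\in\mathcal C$, minimizing $\sum_ic_i$ subject to $\sup_{z\in\mathcal C}|z^\top(\hat G-Y)z|\le\lambda$. If this is infeasible, set $\hat G=0$.
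   - Mark the eigenvectors of $\hat G$ with eigenvalue above $\lambda$.
4. Let $W_{t+1}$ be the span of $W_t$ and all marked vectors.
---

**Theorem 2.2** (Subspace learning)**.** *There are absolute integer constants $C_1,C_2$ with the following property. Assume (1), let $k\ge1$ be an integer, and set $D=C_2L^7k$ and $\lambda=C_1L^2D$. Fix $\ell_1,\dots,\ell_n\in\mathcal L$ with $n\le T$. Suppose $\sum_t\mathrm{dist}(\ell_t,V)^2\le kD$ for some subspace $V$ of dimension at most $k$. Then, with probability at least $1-1/T$,*
$$\dim W_{n+1}\le D\qquad\text{and}\qquad\sum_{t=1}^n\|x_t\|^2\le D^2 .$$

**Proof sketch of Theorem 2.2.** Let $E$ be the total squared residual. While $E\le D^2$, every estimate is accurate to within $\lambda$, and the algorithm adds $\widetilde O(E/\lambda)$ directions. An induction over dyadic blocks shows that the residual covariance at each scale has squared Frobenius norm $\widetilde O(\lambda E)$. An elliptical potential argument turns this into $E=\widetilde O(k\lambda)$, which is below $D^2/2$. Hence the budget $D^2$ is never reached. See Appendix C.

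**Technical novelties.** The test set $\mathcal C$ depends on the learned subspace, and a union bound over subspaces would lose a factor of the rank. The labels avoid this: each measurement is used once, at the end of its own block, so it cannot influence the set on which it is tested. The fourth-power acceptance rule limits interference from residuals at both larger and smaller scales.

### 2.2 Regret on an Arbitrary Action Set

Suppose the learner were told the coordinates of the best action along $W_t$. It could restrict itself to the corresponding slice of $\mathcal A$, on which only the residual loss matters. Algorithm 2 runs one expert for each discretized value of these coordinates. Each expert follows the perturbed leader on its slice, and an exponential-weights master combines them.

---
**Algorithm 2** Exponential Weights over Slices

Run phases $k=1,2,4,\dots$, each with fresh state and randomness. In phase $k$, take $D,\lambda$ from Theorem 2.2 and set
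$$\gamma=\min\{1,\sqrt{dk/T}\},\qquad\beta=D/\gamma,\qquad\delta=1/(DT).$$
Index the experts by $z\in(\delta\mathbb Z\cap[-R,R])^D$. Draw $Z\sim N(0,I_d)$, set $\hat X=0$, and start Algorithm 1. Keep an orthonormal basis $u_1,u_2,\dots$ of its current subspace $W_t$, extending the basis as the subspace grows. In round $t$:

1. Expert $z$ recommends a maximizer $a_t^z$ of $\langle a,\beta Z-\hat X\rangle$ over
$$\mathcal A_t^z=\{a\in\mathcal A:\ |\langle a,u_i\rangle-z_i|\le\delta\ \text{ for all } i\le\dim W_t\},$$
or recommends $0$ if this set is empty.
2. With probability $\gamma$, *probe*: perform one step of Algorithm 1 by playing a positive multiple of $P_tg_t$, and add $y_tg_t/\gamma$ to $\hat X$.
3. Otherwise, play and update the master of Lemma D.1 with the recommendations $(a_t^z)_z$.
4. End the phase if $\dim W_{t+1}>D$, or if the sum of $y_u^2$ over its probes exceeds $4LD^2$.
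---

**Theorem 2.3** (Regret upper bound)**.** *Under Assumption 1, for every $\ell_1,\dots,\ell_T\in\mathcal L$, every $r\ge1$, and every subspace $V$ of dimension at most $r$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le CL^9\left(\sqrt{drT}+(d\varepsilon T)^{2/3}\right),\qquad\varepsilon^2=\frac1T\sum_{t=1}^T\min_{v\in V}\|\ell_t-v\|_*^2 .$$
*In particular, losses of rank at most $r$ give regret $\widetilde O(\sqrt{drT})$.*

*Remark 1.* The only inputs are $\mathcal A$ and $T$. The bound does not depend on the size of the neighborhood in Assumption 1. It remains $\widetilde O(\sqrt{drT})$ whenever $\varepsilon\le r^{3/4}(dT)^{-1/4}$.

**Proof sketch of Theorem 2.3.** In phase $k$, probing costs $2\gamma T$ and the master costs $\widetilde O(\sqrt{dDT})$. The correct expert has regret $\widetilde O(w(\mathcal A)D/\gamma)$. By (1), all three are $\widetilde O(\sqrt{dkT})$, whatever the losses are. Theorem 2.2 shows that, with high probability, a phase does not end once $k\ge\max\{r,(d\varepsilon^4T)^{1/3}\}$. See Appendix D.

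## 3 A MATCHING LOWER BOUND ON THE HYPERCUBE

**Theorem 3.1** (Regret lower bound)**.** *Let $\mathcal A=\mathcal B_\infty$, so that $\mathcal L=\mathcal B_1$. If $5\le r\le d$ and $T\ge dr^3$, then every algorithm has*
$$\mathrm{Reg}_T\ge c\sqrt{drT/L}$$
*on some fixed loss sequence of rank at most $r$.*

**Corollary 3.2.** *In this range, the minimax regret for rank-$r$ losses is $\widetilde\Theta(\sqrt{drT})$, both on the hypercube and in the worst case over action sets satisfying Assumption 1.*

On the hypercube, an unknown set of $r$ coordinates thus costs only logarithmic factors (Jang et al., 2026), while an unknown subspace costs a factor $\sqrt{d/r}$.

**Proof sketch of Theorem 3.1.** One coordinate carries a large noisy reward. On a fraction $\rho$ of the rounds, the other coordinates carry a signal of $l_1$-size about $1/r$, masked by Gaussian noise of rank $r-2$. Learning the signal requires giving up the large reward for about $dr^2/\rho$ rounds. Ignoring it costs about $\rho T/r$. These balance at $\rho\asymp\sqrt{dr^3/T}$. See Appendix E.

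**Technical novelties.** We track the log-determinant of the Fisher information of the posterior. By Hardy's inequality, the learner can make the masking noise small only in directions where this information is already large. Consequently, any action increases the expected log-determinant by $O(\rho/r^2)$.

## 4 CONCLUSIONS

An unknown subspace of dimension $r$ reduces the worst-case regret from $d\sqrt T$ to $\sqrt{drT}$, up to logarithms, provided the learner can measure in every direction. The hypercube shows that this cannot be improved in general.

Several limitations remain. The algorithm is not computationally efficient, its analysis needs an oblivious adversary, and the logarithmic factors are not optimized. The lower bound does not cover $r<5$ or $T<dr^3$. Particular action sets can also be easier: $l_p$-balls with $p\le2$ admit regret $\widetilde O(\sqrt{dT})$ with no rank assumption (Bubeck et al., 2018).

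## A Related Works

**Hidden structure in online learning.** Jang et al. (2026) is our starting point. Hazan et al. (2016) and Koren and Livni (2017) study an unknown loss subspace under full information, where each new direction is seen as soon as it appears.

Khosravi and Huo (2026) also probe a hidden subspace through squared scalar rewards. Their model has observation noise, change points, and stochastic latent dynamics with an excitation condition. They bound dynamic regret by $\widetilde O(r\sqrt T+T^{2/3})$ plus a variation term, so their guarantee is not comparable to ours.

**Compressed covariance estimation.** Cai and Zhang (2015) and Azizyan et al. (2015) estimate a covariance matrix from one projection per sample, in a batch setting. Bandit PCA (Kotłowski and Neu, 2019; Blanchard et al., 2026) uses quadratic feedback online and competes with the best single direction. Theorem 2.2 instead controls the whole residual, in terms of Gaussian width.

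**Borrowed techniques.**

- The statistic $Y$ uses Stein's identity as in Li (1992).
- The matrix $\hat G$ is a Dantzig selector (Candès and Tao, 2007) for an atomic norm (Chandrasekaran et al., 2012).
- The elliptical potential step follows the pattern used for bilinear classes (Du et al., 2021).
- The perturbed-leader analysis builds on Abernethy et al. (2014).
- The master is Exp2 (Bubeck et al., 2012) with expert advice as in Auer et al. (2002).
- The lower bound uses a large first coordinate to make exploration costly, as in Bubeck et al. (2018), and a posterior form of the van Trees inequality (Gill and Levit, 1995).

## B Standard Tools

**(T1) The $MM^*$ estimate** (Pisier, 1989, Chapters 2–3, building on work of Lewis and of Figiel and Tomczak-Jaegermann). For every origin-symmetric convex body $K\subset\mathbb R^d$, some invertible $M$ satisfies $w(MK)\,w((MK)^\circ)\le Cd\log(2d)$.

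**(T2) Quadratic processes** (Dirksen, 2015, Theorem 5.5, with the majorizing measure theorem; see Talagrand, 2014). Let $g_1,\dots,g_N$ be independent random vectors with subgaussian norms $\|\langle g_i,z\rangle\|_{\psi_2}\le C\|z\|$ for all $z$. For $\mathcal C\subset\mathcal B_2$ and $h\ge1$, with probability at least $1-e^{-h}$,
$$\sup_{z\in\mathcal C}\Big|\sum_i\big(\langle g_i,z\rangle^2-\mathbb E\langle g_i,z\rangle^2\big)\Big|\le C\Big(\sqrt N\big(w(\mathcal C)+\sqrt h\big)+w(\mathcal C)^2+h\Big).$$

**(T3) Matrix Freedman** (Tropp, 2011). Consider a symmetric $d\times d$ martingale starting at zero, with increments of operator norm at most $4$. The probability that its predictable quadratic variation has norm at most $v$, while its own norm exceeds $C(\sqrt{vh}+h)$, is at most $2de^{-h}$.

**(T4) Chernoff bound.** If $b_t\in[0,1]$ are adapted with conditional means $q_t$, then $\sum b_t\le2\sum q_t+h$ with probability at least $1-e^{-h}$. Indeed, $\exp(\sum b_t-2\sum q_t)$ is a supermartingale.

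**(T5) Hardy's inequality.** For $m\ge3$ and $\psi$ in the Sobolev space $W^{1,2}(\mathbb R^m)$,
$$\int\frac{\psi(x)^2}{\|x\|^2}\,dx\le\frac4{(m-2)^2}\int\|\nabla\psi(x)\|^2\,dx .$$

## C Proof of Subsection 2.1

### C.1 Concentration

Let $\zeta\sim N(0,1)$ and $\phi_s(\zeta)=\min\{1,s^4\zeta^4\}$. Gaussian integration by parts gives
$$\omega(s):=s^{-2}\,\mathbb E[(\zeta^2-1)\phi_s(\zeta)]=4s^2\,\mathbb E\big[\zeta^4\,\mathbb I\{s|\zeta|<1\}\big].$$
Set $\omega(0)=0$. Directly from these formulas,
$$0\le\omega(s)\le\min\{12s^2,4s^{-2}\}\le7,\qquad\omega(s)\ge c\ \text{ on }[\tfrac12,1],\qquad\tfrac14s^2\omega(s)\le\mathbb E\phi_s\le s^2. \tag{2}$$
For a scale $\sigma$ and a block $I$, define
$$\omega_u=\omega(\|x_u\|/\sigma),\qquad G_I=\sum_{u\in I}\omega_ux_ux_u^\top,\qquad E_I=\sum_{u\in I}\|x_u\|^2 .$$

**Lemma C.1.** *There is an absolute integer $C_1\ge12$ such that the following holds for any $D\ge L$ and any threshold used by the algorithm. With probability at least $1-1/T$, every processed block $I$ with $E_I\le D^2$ satisfies, at every scale,*
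$$\sup_{z\in\mathcal C}|z^\top(Y-G_I)z|\le C_1L^2D .$$

*Proof.* Fix $I=(t-2^j,t]$ and $\sigma$. Steps with $x_u=0$ are never accepted and contribute nothing. For the others, write $\bar x_u=x_u/\|x_u\|$ and $s_u=\|x_u\|/\sigma$. Let $b_u$ indicate that step $u$ has label $(j,\sigma)$ and is accepted. Its conditional mean given the past is
$$q_u=L^{-2}\,\mathbb E\phi_{s_u}\le\|x_u\|^2/(L\sigma)^2.$$

Given acceptance, $g_u$ has density $\phi_{s_u}(\zeta)/\mathbb E\phi_{s_u}$ relative to $N(0,I_d)$, where $\zeta=\langle g_u,\bar x_u\rangle$. We have
$$\phi_s(\zeta)\le\min\{1,s^4\}\max\{1,\zeta^4\},\qquad \mathbb E\phi_s\ge\min\{1,s^4\}\,\mathbb P(|\zeta|\ge1),$$
so this density is at most $4\max\{1,\zeta^4\}$. By Cauchy–Schwarz, the accepted vector is subgaussian with an absolute constant. Its second moment is $I_d+\kappa_u\bar x_u\bar x_u^\top$, where $\kappa_u=s_u^2\omega_u/\mathbb E\phi_{s_u}\in[0,4]$. Therefore
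$$\frac{Y-G_I}{L^2\sigma^2}=\underbrace{\sum_{u\in I}b_u\big(g_ug_u^\top-I_d-\kappa_u\bar x_u\bar x_u^\top\big)}_{M_1}+\underbrace{\sum_{u\in I}(b_u-q_u)\kappa_u\bar x_u\bar x_u^\top}_{M_2}.$$

Let $h$ be a large constant multiple of $L$, and let $N=\sum_{u\in I}b_u$. By (T3) and (T4), outside an event of probability $(2d+1)e^{-h}$, the inequality $E_I\le D^2$ implies
$$N\le\frac{2D^2}{(L\sigma)^2}+h,\qquad\|M_2\|_{\rm op}\le C\Big(\frac{D\sqrt h}{L\sigma}+h\Big)\le\frac{CD}{\sigma^2}.$$

For $M_1$, condition on all labels. Condition also on the Gaussian vectors and acceptance coins of all steps up to $t$, except the steps in $I$ with label $(j,\sigma)$. The excepted steps are first used in forming $W_{t+1}$. Since the losses are fixed, the conditioning determines $W_1,\dots,W_t$, the residuals $x_1,\dots,x_t$, and $\mathcal C$.

After further conditioning on the $b_u$, the accepted vectors are independent with the laws described above. Orthogonal projection does not increase Gaussian width, so $w(\mathcal C)\le1/\sigma$. By (T2), with probability at least $1-e^{-h}$,
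$$\sup_{z\in\mathcal C}|z^\top M_1z|\le C\big(\sqrt N(\sigma^{-1}+\sqrt h)+\sigma^{-2}+h\big).$$
With the bound on $N$, this is at most $CD/\sigma^2$, since $\sigma\le1$ and $D\ge L$. A union bound over at most $2TL$ pairs $(I,\sigma)$ completes the proof. ∎

### C.2 Proof of Theorem 2.2

Work on the event of Lemma C.1, with $\lambda=C_1L^2D$. The rest of the argument is deterministic.

**Step 1: one block.** Let $I$ end at step $t$ and satisfy $E_I\le D^2$. Fix a scale $\sigma$. For $u\in I$, the vector
$$z_u=\frac{P_tx_u}{\max\{\sigma,\|x_u\|\}}=\frac{P_t\ell_u}{\max\{\sigma,\|x_u\|\}}$$
belongs to $\mathcal C$. We have $P_tG_IP_t=\sum_{u\in I}\omega_u\max\{\sigma,\|x_u\|\}^2z_uz_u^\top$. By (2), these coefficients sum to at most $12E_I$.

This matrix is feasible in the program defining $\hat G$, because $P_tz=z$ on $\mathcal C$. Hence the coefficients of $\hat G$ also sum to at most $12E_I$. In particular, $\mathrm{tr}\,\hat G\le12E_I$, and the marked vectors span at most $12E_I/\lambda$ dimensions.

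The difference $\Delta=\hat G-P_tG_IP_t$ satisfies $|z^\top\Delta z|\le2\lambda$ on $\mathcal C$. Expanding both matrices in their rank-one terms gives
$$\|\Delta\|_F^2=\langle\Delta,\hat G\rangle-\langle\Delta,P_tG_IP_t\rangle\le48\lambda E_I .$$
The projector $P_{t+1}$ annihilates the marked vectors, so $\|P_{t+1}\hat GP_{t+1}\|_F^2\le\lambda\,\mathrm{tr}\,\hat G\le12\lambda E_I$. Thus
$$\|P_{t+1}G_IP_{t+1}\|_F\le11\sqrt{\lambda E_I}. \tag{3}$$

**Step 2: all blocks.** Let $n'\le n$ be the largest index with $E:=\sum_{t\le n'}\|x_t\|^2\le D^2$. From now on, omit steps after $n'$ from all sums. We claim that every dyadic block of length $2^j$, with $j\le L-1$, satisfies
$$\|G_I\|_F\le11(j+1)\sqrt{\lambda E_I}.$$

For $j=0$, this follows from $\omega_u\le7$ and $\|x_u\|\le1$. For $j\ge1$, split $I$ into consecutive halves $I_1,I_2$, with $I_1$ ending at $t$. If $G_{I_2}=0$, the induction hypothesis suffices. Otherwise $t<n'$, so (3) applies to $I_1$. Moreover, $G_{I_2}=P_{t+1}G_{I_2}P_{t+1}$. Hence
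$$2\langle G_{I_1},G_{I_2}\rangle\le2\cdot121\,j\lambda\sqrt{E_{I_1}E_{I_2}}\le121\,j\lambda E_I .$$
It follows that $\|G_I\|_F^2\le121(j^2+j)\lambda E_I$, proving the claim.

Since $n\le2^{L-1}$, the matrix $G=\sum_{t\le n'}\omega_tx_tx_t^\top$ satisfies
$$\|G\|_F^2\le121L^2\lambda E. \tag{4}$$

**Step 3: using the rank.** Let $\Lambda_t=\lambda I_d+\sum_{u\le t}\omega_u\ell_u\ell_u^\top$. Since $\|x_t\|^2=\langle x_t,\ell_t\rangle$, Cauchy–Schwarz gives
$$(\mathrm{tr}\,G)^2\le\Big(\sum_t\omega_tx_t^\top\Lambda_tx_t\Big)\Big(\sum_t\omega_t\ell_t^\top\Lambda_t^{-1}\ell_t\Big).$$
For $u\le t$ we have $\langle x_t,\ell_u\rangle=\langle x_t,x_u\rangle$, because $W_u\subset W_t$. By (4), the first factor is at most
$$\lambda\,\mathrm{tr}\,G+\|G\|_F^2\le128L^2\lambda E.$$

Each term of the second factor equals $1-\det\Lambda_{t-1}/\det\Lambda_t$, so that factor is at most $\log\det(\Lambda_{n'}/\lambda)$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using the blocks $V$ and $V^\perp$,
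$$\log\det(\Lambda_{n'}/\lambda)\le k\log(1+7T/\lambda)+\frac7\lambda\sum_t\mathrm{dist}(\ell_t,V)^2\le2kL .$$
Therefore $\mathrm{tr}\,G\le16\sqrt{kL^3\lambda E}$ at every scale.

**Step 4: closing the bound.** Every residual with $\|x_t\|\ge2^{-L}$ has $\|x_t\|/\sigma\in[\frac12,1]$ at some scale, and there $\omega_t\ge c$. The remaining residuals contribute at most $1$ to $E$. Summing over the $L$ scales gives $E\le1+CL\sqrt{kL^3\lambda E}$. Thus
$$E\le CkL^5\lambda=CC_1kL^7D\le D^2/2,$$
provided $C_2$ is large enough.

If $n'<n$, the next residual would keep the total at most $D^2/2+1\le D^2$, contradicting maximality. So $n'=n$.

Finally, the blocks belonging to each of the $L^2$ labels are disjoint. Step 1 gives $\dim W_{n+1}\le12L^2D^2/\lambda\le D$. ∎

## D Proof of Subsection 2.2

### D.1 The master

**Lemma D.1.** *Fix at most $T$ losses in $\mathcal L$ and recommendations $a_t^z\in\mathcal A$ from $N\ge2$ experts. There is a bandit algorithm, seeing each round's recommendations before it plays, with $\mathbb E\sum_t\langle A_t-a_t^z,\ell_t\rangle\le2\sqrt{3dT\log N}$ for every $z$.*

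*Proof.* By the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1), some distribution $\mu$ on $\mathcal A$ has second moment $\Sigma$ with $a^\top\Sigma^{-1}a\le d$ for all $a\in\mathcal A$. Put $\eta=\sqrt{\log N/(3dT)}$. If $\eta d\ge1$, any algorithm satisfies the bound.

Otherwise, with probability $\eta d$ sample from $\mu$. With the remaining probability, follow an expert drawn from
$$p_t(z)\propto\exp\Big(-\eta\sum_{u<t}\langle a_u^z,\hat\ell_u\rangle\Big).$$
Here $\hat\ell_t=Q_t^{-1}A_t\langle A_t,\ell_t\rangle$, where $Q_t\succeq\eta d\,\Sigma$ is the conditional second moment of $A_t$.

This estimator is unbiased, and $|\eta\langle a,\hat\ell_t\rangle|\le1$ on $\mathcal A$. Also,
$$(1-\eta d)\sum_zp_t(z)\langle a_t^z,\hat\ell_t\rangle^2\le\hat\ell_t^\top Q_t\hat\ell_t\le A_t^\top Q_t^{-1}A_t,$$
whose mean is $d$. The usual exponential-weights inequality bounds the regret by $2\eta dT+(\log N)/\eta+\eta dT$. ∎

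### D.2 One phase

**Lemma D.2.** *For any losses in $\mathcal L$, any fixed $a^*\in\mathcal A$, and any starting round, the expected regret against $a^*$ during phase $k$ is at most $CL^9\sqrt{dkT}$.*

*Proof.* We may assume $dk<T$, since the regret never exceeds $2T$. Number the rounds of the phase $1,\dots,\tau$, and let $\xi_t$ indicate a probe. In every round, write $x_t=P_t\ell_t$ for the residual relative to the current subspace.

Let $\mathcal F_t$ be generated by the probe indicators and the randomness of Algorithm 1 up to round $t$. Then $x_t$ is predictable and $\tau$ is a stopping time. Neither depends on $Z$ or on the master's draws.

Define $z^*$ by rounding each $\langle a^*,u_i\rangle$ toward zero to the grid, with unused coordinates set to zero. The slices $K_t=\mathcal A_t^{z^*}$ are predictable, decrease with $t$, and contain $a^*$.

**Competing with expert $z^*$.** Probe rounds cost at most $2\gamma T$ in expectation. Condition on $\mathcal F_\tau$ and $Z$. This fixes $z^*$, all recommendations, and the rounds in which the master plays. Since $\log N\le D\log(2RDT+1)\le CDL$, Lemma D.1 gives
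$$\mathbb E\sum_{t\le\tau}\langle A_t-a_t^{z^*},\ell_t\rangle\le2\gamma T+C\sqrt{dTDL}. \tag{5}$$

**The learned part of the loss.** For every $a\in K_t$,
$$|\langle a-a^*,\ell_t-x_t\rangle|\le2\delta\sqrt D\le2/T. \tag{6}$$

**The residual part.** Put $w=w(\mathcal A)$ and
$$\Phi_t(\theta)=\mathbb E_Z\max_{a\in K_t}\langle a,\theta+\beta Z\rangle .$$
This function is smooth and convex. Its gradient is the expectation of the almost surely unique maximizer $a(\theta+\beta Z)$. Gaussian integration by parts gives
$$\mathrm{tr}\,\nabla^2\Phi_t(\theta)=\beta^{-1}\mathbb E\langle a(\theta+\beta Z),Z\rangle\le w/\beta .$$
As the Hessian is positive semidefinite, we obtain
$$\Phi_t(\theta+h)\le\Phi_t(\theta)+\langle\nabla\Phi_t(\theta),h\rangle+\frac{w\|h\|^2}{2\beta},\qquad\mathbb E\Phi_t(\theta+g)\le\Phi_t(\theta)+\frac{ws^2}{2\beta}, \tag{7}$$
for every $h$ and every centered Gaussian $g$ with covariance $\Sigma\preceq s^2I_d$. The second inequality follows by integrating the identity
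$$\frac{d}{dv}\mathbb E\Phi_t(\theta+\sqrt v\,g)=\tfrac12\mathbb E\,\mathrm{tr}\big(\Sigma\nabla^2\Phi_t(\theta+\sqrt v\,g)\big).$$

Let $\hat X_t=\sum_{u\le t}\xi_uy_ug_u/\gamma$. On a probe with $x_t\ne0$, write $g_t=\zeta x_t/\|x_t\|+g^\perp$, with $g^\perp\perp x_t$. Then
$$y_tg_t=\zeta^2x_t+\zeta\|x_t\|g^\perp .$$
Apply the second inequality of (7) conditionally on $\zeta$, and then the first. Using $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4=3$,
$$\mathbb E[\Phi_t(-\hat X_t)\mid\mathcal F_{t-1}]\le\Phi_t(-\hat X_{t-1})-\langle\mathbb E_Za_t^{z^*},x_t\rangle+\frac{2w\|x_t\|^2}{\beta\gamma}.$$

We have $\Phi_{t+1}\le\Phi_t$, $\Phi_1(0)=\beta w$, and $\Phi_\tau(-\hat X_\tau)\ge-\langle a^*,\hat X_\tau\rangle$. The increments of $\hat X_t$ have conditional mean $x_t$. Summing up to the bounded stopping time $\tau$ yields
$$\mathbb E\sum_{t\le\tau}\langle a_t^{z^*}-a^*,x_t\rangle\le\beta w+\frac{2w}{\beta\gamma}\,\mathbb E\sum_{t\le\tau}\|x_t\|^2. \tag{8}$$

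Each $y_t$ is conditionally centered Gaussian with variance at most one. The stopping rule therefore gives
$$\gamma\,\mathbb E\sum_{t\le\tau}\|x_t\|^2=\mathbb E\sum_{t\le\tau}\xi_ty_t^2\le4LD^2+\mathbb E\max_{t\le\tau}\xi_ty_t^2\le CLD^2 .$$
With $\beta=D/\gamma$, the right side of (8) is at most $CLwD/\gamma$, which by (1) is at most $CL^9\sqrt{dkT}$. Adding (5) and the sum of (6) proves the lemma. ∎

### D.3 Proof of Theorem 2.3

Let $k$ be the least power of two with $k\ge\max\{r,(d\varepsilon^4T)^{1/3}\}$. Condition on the start of phase $k$, if it occurs, and imagine running it to round $T$ without the stopping rule.

By (1), $\mathrm{dist}(\ell_t,V)\le1$ and $\sum_t\mathrm{dist}(\ell_t,V)^2\le\varepsilon^2T$. The choice of $k$ gives $\gamma\varepsilon^2T\le k^2$. By (T4), with probability at least $1-1/T$,
$$\sum_t\xi_t\,\mathrm{dist}(\ell_t,V)^2\le2k^2+L\le kD .$$

Given the probe indicators, Algorithm 1 faces a fixed sequence, so Theorem 2.2 applies. Moreover, with probability at least $1-1/T$, every probe satisfies $y_t^2\le4L\|x_t\|^2$. Thus neither stopping condition occurs, except with probability at most $3/T$.

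Later phases contribute at most $6$ to the expected regret. Summing Lemma D.2 over phases $1,2,4,\dots,k$, with $a^*$ the best action in hindsight,
$$\mathrm{Reg}_T\le CL^9\sqrt{dkT}\le CL^9\left(\sqrt{drT}+(d\varepsilon T)^{2/3}\right).\qquad∎$$

## E Proof of Section 3

This appendix uses the standard coordinates of the hypercube, not the normalization (1).

### E.1 Truncation and proof of Proposition 2.1

**Lemma E.1.** *Let $\mathcal A\subset\mathcal B_\infty$. Let $a^*\in\mathcal A$ and a sequence $(\tilde\ell_t)$ of rank at most $r$ be drawn at random before play, with*
$$\mathbb P(\|\tilde\ell_t\|_1>2+2x)\le2de^{-x^2/2}\qquad\text{for all }x\ge0.$$
*Suppose every learner has $\mathbb E\sum_t\langle A_t-a^*,\tilde\ell_t\rangle\ge\mathcal R$, where $\mathcal R$ is at least a positive absolute constant. Then every algorithm has regret at least $c\mathcal R/\sqrt L$ on some fixed sequence in $\mathcal B_1$ of rank at most $r$.*

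*Proof.* Put $B=2+2C_3\sqrt L$ and $\ell_t=B^{-1}\tilde\ell_t\,\mathbb I\{\|\tilde\ell_t\|_1\le B\}$. Extend the algorithm arbitrarily to unbounded feedback. Its runs on $(\ell_t)$ and $(\tilde\ell_t/B)$ coincide outside an event of probability $p\le2dTe^{-C_3^2L/2}$.

Since $\mathbb E\|\tilde\ell_t\|_1^2\le CL$, Cauchy–Schwarz shows that the two expected regrets against $a^*$ differ by at most $CT\sqrt p$. This is at most $\mathcal R/(2B)$ for a large absolute $C_3$. Averaging over the sequences $(\ell_t)$ finishes the proof. ∎

*Proof of Proposition 2.1.* Take $\tilde\ell_t=(\eta_t,\theta)$, with independent $\eta_t\sim N(0,1)$ and $\theta$ uniform on $\{\pm T^{-1/2}\}^{d-1}$. This sequence has rank at most two, and $\|\theta\|_1\le1$.

An action $(\pm1,v)$ returns $\langle v,\theta\rangle$ plus standard Gaussian noise. This is the stochastic hypercube problem. Its regret, averaged over $\theta$, is at least $e^{-2}(d-1)\sqrt T/8$ (Lattimore and Szepesvári, 2020, Theorem 24.1 and its proof). Apply Lemma E.1. ∎

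### E.2 The hard instance

Put $n=d-1$ and $m=r-2$, so that $3\le m\le n$. For a small absolute constant $c_0\le1/2$, set
$$\rho=c_0\sqrt{nm^3/T}\le\tfrac12,\qquad\nu=\frac1{4n\sqrt m}.$$
Draw $X=(\theta,U)\in\mathbb R^n\times\mathbb R^{n\times m}$ with independent entries of density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$, and
$$\kappa:=\mathbb E|\theta_1|=\tfrac12-\tfrac2{\pi^2},\qquad\mathrm{Var}\,|\theta_1|=\tfrac1{12}-\tfrac4{\pi^4}<\tfrac1{23}. \tag{9}$$

With independent $\eta_t\sim N(0,1)$, $z_t\sim N(0,I_m)$ and $b_t\sim\mathrm{Bernoulli}(\rho)$, define
$$\tilde\ell_t=\Big(-1+\eta_t,\ \ \nu b_t\big(\theta/\sqrt m+Uz_t\big)\Big).$$
The rank is at most $m+2=r$. Given $U$, each $(Uz_t)_i/\sqrt m$ is Gaussian with variance at most one, so the tail condition of Lemma E.1 holds.

Write $A_t=(\alpha_t,v_t)$. We help the learner by revealing $b_t$ after every round with $\alpha_t<1/2$. Let $N$ count these rounds, and let $\mathcal H_t$ be the history. As the instance is drawn from a fixed distribution, we may assume that the learner is deterministic. Its expected regret against $a^*=(1,-\mathrm{sign}\,\theta)$ satisfies
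$$\mathcal R\ge\frac{\mathbb EN}2+\frac\rho{4m}\sum_{t=1}^T\Delta_t,\qquad\Delta_t:=\frac1n\,\mathbb E\sum_{i=1}^n\big(|\theta_i|+v_{t,i}\theta_i\big)\ge0. \tag{10}$$

### E.3 Growth of the posterior information

Let $f_t$ be the posterior density of $X$ given $\mathcal H_t$. Write $(S_t^\theta,S_t^U)=\nabla\log f_t(X)$, and define the $n\times n$ matrix
$$H_t=I_n+\mathbb E\Big[S_t^\theta(S_t^\theta)^\top+\tfrac1mS_t^U(S_t^U)^\top\,\Big|\,\mathcal H_t\Big].$$
Then $H_0=(1+2\pi^2)I_n\preceq21I_n$.

**Lemma E.2.** *Suppose $H_t$ is finite. For all $\mathcal H_t$-measurable $v\ne0$ and $\hat\theta$,*
$$\mathbb E\big[\|U^\top v\|^{-2}\mid\mathcal H_t\big]\le\frac m{(m-2)^2\,v^\top H_t^{-1}v},\qquad\mathbb E\big[\|\theta-\hat\theta\|^2\mid\mathcal H_t\big]\ge\mathrm{tr}\,H_t^{-1}.$$

*Proof.* The function $\sqrt{f_t}$, extended by zero, has compact support. It is locally Lipschitz outside the finitely many subspaces $\{U^\top v_u=0\}$ with $u\le t$ and $v_u\ne0$. These have codimension $m\ge3$, so almost every axis-parallel line misses them. Its gradient is square integrable because $H_t$ is finite. Hence $\sqrt{f_t}\in W^{1,2}$.

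Let $h=H_t^{-1}v/(v^\top H_t^{-1}v)$, so that $\langle h,v\rangle=1$. Decompose $U=U'+hx^\top$, where $x=U^\top v$ and $(U')^\top v=0$. Apply (T5) in the variable $x$, for fixed $(\theta,U')$, and integrate. This gives
$$\mathbb E\big[\|U^\top v\|^{-2}\mid\mathcal H_t\big]\le\frac{\mathbb E[\|(S_t^U)^\top h\|^2\mid\mathcal H_t]}{(m-2)^2}\le\frac{m\,h^\top H_th}{(m-2)^2},$$
which is the first claim.

For the second, integration by parts gives $\mathbb E[S_t^\theta(\hat\theta-\theta)^\top\mid\mathcal H_t]=I_n$. By Cauchy–Schwarz and the definition of $H_t$,
$$\mathrm{tr}\,H_t^{-1}=\mathbb E\big[\langle H_t^{-1}S_t^\theta,\hat\theta-\theta\rangle\mid\mathcal H_t\big]\le\sqrt{\mathrm{tr}\,H_t^{-1}}\ \sqrt{\mathbb E[\|\theta-\hat\theta\|^2\mid\mathcal H_t]}.\qquad∎$$

**Lemma E.3.** *For every $t\le T$, the matrix $H_t$ is almost surely finite, and*
$$\mathbb E\log\det H_t\le n\log21+\frac{27\rho\,\mathbb EN}{m^2}+\frac{C\rho^2T}{nm^2}.$$

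*Proof.* Suppose $H_{t-1}$ is finite and the learner plays $(\alpha,v)$. If $v=0$, the posterior does not change. Otherwise, given $X$, the feedback has law $p_0=N(-\alpha,\alpha^2)$ if $b_t=0$, and $p_1=N(-\alpha+\mu,\sigma^2)$ if $b_t=1$, where
$$\mu=\nu\langle\theta,v\rangle/\sqrt m,\qquad\sigma^2=\alpha^2+\nu^2\|U^\top v\|^2 .$$

Let $p$ be the likelihood of the round's observation, and set
$$\mathcal I=\mathbb E\big[(\partial_\mu\log p)^2+(\partial_\sigma\log p)^2\mid X,\mathcal H_{t-1}\big].$$
The posterior score increases by $\nabla_X\log p$, which has mean zero given $(X,\mathcal H_{t-1})$. Its two components are
$$(\partial_\mu\log p)\,\frac{\nu v}{\sqrt m}\qquad\text{and}\qquad(\partial_\sigma\log p)\,\frac{\nu^2v\,(U^\top v)^\top}{\sigma}.$$
The cross terms vanish in expectation, and $\nu\|U^\top v\|\le\sigma$. Hence
$$\mathbb E[H_t\mid\mathcal H_{t-1}]\preceq H_{t-1}+\frac{\nu^2}m\,\mathbb E[\mathcal I\mid\mathcal H_{t-1}]\,vv^\top .$$
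The two cases below show that the right side is finite, which establishes finiteness inductively. By concavity of $\log\det$, its conditional expected increase is at most
$$\frac{\nu^2}m\,\mathbb E[\mathcal I\mid\mathcal H_{t-1}]\ v^\top H_{t-1}^{-1}v. \tag{11}$$

*Case $\alpha<1/2$.* Here $b_t$ is observed, so
$$\mathcal I=\frac{3\rho}{\sigma^2}\le\frac{3\rho}{\nu^2\|U^\top v\|^2}.$$
By Lemma E.2, (11) is at most $3\rho/(m-2)^2\le27\rho/m^2$.

*Case $\alpha\ge1/2$.* Here $p=(1-\rho)p_0+\rho p_1\ge p_0/2$. The entries of $X$ and $v$ are bounded by one, so $|\mu|\le1$ and $\alpha^2\le\sigma^2\le\alpha^2+\frac1{16}\le\frac54\alpha^2$. Therefore
$$\mathcal I\le2\rho^2\int\frac{(\partial_\mu p_1)^2+(\partial_\sigma p_1)^2}{p_0}\le C\rho^2 .$$
Indeed, the integrand is a polynomial times a Gaussian that decays uniformly over this compact parameter range. Since $v^\top H_{t-1}^{-1}v\le n$, (11) is at most $C\rho^2/(nm^2)$.

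Summing over rounds proves the lemma. ∎

### E.4 Proof of Theorem 3.1

If $\mathbb EN\ge nm^2/(1350\rho)$, then (10) already gives $\mathcal R\ge c\sqrt{nmT}$.

Suppose otherwise. The second term in Lemma E.3 is then at most $n/50$. The third equals $Cc_0^2m$, which is at most $n/50$ for small $c_0$. Hence $\mathbb E\log\det H_t\le n\log22$ for every $t$.

Apply Lemma E.2 at time $t-1$ with $\hat\theta=-\kappa v_t$. The AM–GM and Jensen inequalities give
$$\frac1n\,\mathbb E\|\theta+\kappa v_t\|^2\ge\frac1n\,\mathbb E\,\mathrm{tr}\,H_{t-1}^{-1}\ge\exp\Big(-\frac1n\,\mathbb E\log\det H_{t-1}\Big)\ge\frac1{22}.$$
On the other hand, expanding the square and using (9),
$$\frac1n\,\mathbb E\|\theta+\kappa v_t\|^2\le\mathbb E\theta_1^2+\kappa^2+2\kappa(\Delta_t-\kappa)=\mathrm{Var}\,|\theta_1|+2\kappa\Delta_t\le\frac1{23}+\Delta_t .$$
Thus $\Delta_t\ge1/506$ in every round, and (10) gives $\mathcal R\ge c\rho T/m\ge c\sqrt{nmT}$.

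In both cases $\mathcal R\ge c\sqrt{drT}$. Lemma E.1 completes the proof. ∎
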